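# On the Limits of One-Step Shrinkage Under Sparse Representation Modeling Over a Redundant Incoherent Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a signal is a random sparse combination of the atoms of a unitary dictionary, its Minimum-Mean-Squared-Error (MMSE) denoiser is a scalar shrinkage. We ask how much of this survives redundancy. We consider Bernoulli–Gaussian coefficients, white Gaussian noise, and all one-step estimators: sums of $N$ finite-variance functions, each applied to the output of a linear filter. The filters and functions are arbitrary, with no bound on weights or slopes.

For unit-norm tight frames in $\mathbb R^n$ with fixed redundancy, fixed model parameters and coherence $\mu\to0$, we find in closed form the asymptotically best estimator with $N=o(n/\mu^2)$, together with its error. It falls short of the MMSE at every fixed noise level. When $\mu$ is of order $n^{-1/2}$, the range $N=o(n^2)$ is sharp.

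We then show that at high signal-to-noise ratio, additional filters help only at an exponential price. Suppose that $\mu\le n^{-1/2+o(1)}$ and that the per-coefficient signal-to-noise ratio $\gamma$ lies between a large constant and $n^{1/6}$. Removing any fixed fraction of the noise then requires $n^{c\gamma^{2/3}}$ filters, although the MMSE estimator removes most of it when the atom probability is small. This bound also holds for random Gaussian dictionaries and, for $\gamma\le n^{\epsilon/6}$, for functions that act jointly on $n^{1-\epsilon}$ filter outputs.

*Keywords:* Sparse representations, MMSE, Redundant dictionary, Shrinkage, Oracle, Lower bounds

## 1. Introduction

A denoiser receives $y=w+v\in\mathbb R^n$, where $v$ is white Gaussian noise of variance $\sigma^2$, and returns an estimate of $w$. Under sparse representation modeling, $w=Dx$ combines a few of the $m$ atoms of a known dictionary $D$. Turek, Yavneh, Protter and Elad [1] studied the Bayesian form of this model, in which atoms are activated independently and carry Gaussian coefficients. For a unitary $D$ they wrote the MMSE estimator as an explicit scalar shrinkage. They also bounded its error by a multiple of the error of an oracle that knows the support. For a general $D$, their formula is a sum over $2^m$ supports.

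Shrinkage is nevertheless widely used with redundant transforms. It has been averaged over shifts [2], justified as the first step of a pursuit [3], equipped with optimized curves [4, 5], and extended to groups of coefficients [6]. All these methods filter the data, apply nonlinear functions, and add the results. A neural network with one hidden layer does the same. Such sums can approximate any estimator, so the question is how many terms they need. In the unitary case $n$ terms give the exact MMSE. Can well-chosen filters and curves come close to it when the dictionary is redundant?

We answer this question negatively for incoherent dictionaries. Our first result concerns unit-norm tight frames with fixed redundancy and coherence $\mu\to0$, at fixed model parameters. Among all estimators with $o(n/\mu^2)$ filters, the asymptotically best one uses the atoms themselves as filters. Its curve combines a linear term with the curve of [1], evaluated at an increased noise level. We compute its error and show that $O(n^2)$ filters do strictly better.

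Our second result is a finite-dimensional bound for far larger estimators. For tight frames with $\mu\le n^{-1/2+o(1)}$, and for Gaussian dictionaries, it has the following consequence. When the signal-to-noise ratio $\gamma$ is large but at most $n^{1/6}$, an estimator with fewer than $n^{c\gamma^{2/3}}$ terms is essentially no better than returning $y$.

The optimal estimator in the first result is not itself new. It amounts to one iteration of orthogonal, or vector, approximate message passing [7, 8], whose behavior on incoherent frames is described in [9]. Message passing is known to be optimal, in this and related models, among iterations that multiply by the given matrix or by functions of it [10, 11]. Our competitors may use any filters, however they depend on $D$.

Lower bounds for one hidden layer with unrestricted weights are known for specially constructed targets [12–15]. For sparse recovery, Bamberger, Heckel and Krahmer [16] rule out one hidden layer of bias-free ReLU units in a worst-case setting. Our bounds concern the Bayes error of the standard sparse model, and allow arbitrary nonlinearities.

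We use one known fact about one-step estimators: their derivatives of a given order lie in a fixed subspace whose dimension is controlled by the number of terms [17]. Related rank arguments appear in [14, 15, 18]. The new ingredient comes from the signal model. In a redundant dictionary, the active atoms provide an unbiased estimate of any other atom. The error of this estimate is a random direction, along which that atom's coefficient changes. A short estimator behaves like a polynomial of low degree in this direction, and therefore cannot threshold the coefficient sharply.

Section 2 sets up the model and the estimators. Section 3 derives the optimal shrinkage, and Section 4 develops the bound for large estimators. Section 5 concludes, and Appendix A treats the improvement obtained with quadratically many filters.

## 2. Background

### 2.1. The Signal Model

Each atom $d_i$ belongs to the support $\mathcal S$ independently with probability $P\in(0,1)$, and $s_i$ denotes the indicator of this event. The coefficients on $\mathcal S$ are independent $\mathcal N(0,\sigma_x^2)$ variables, and the others vanish. We observe
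$$y=w+v,\qquad w=Dx,\qquad v\sim\mathcal N(0,\sigma^2I_n),$$
with $v$ independent of $x$. We set $\gamma=\sigma_x^2/\sigma^2$ and $\mathrm{MSE}(f)=E|f(y)-w|^2$. In all proofs we rescale so that $\sigma_x=1$.

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|f\|^2=E|f(y)|^2$, and $\partial_u$ for the derivative along $u$. The standard Gaussian density is $\varphi$, and the density of $\mathcal N(0,\tau^2)$ is $\varphi_\tau$. We use Stein's identity [19],
$$E\langle f(y),v\rangle=\sigma^2E\,\mathrm{div}f(y).\tag{1}$$

### 2.2. Redundant Dictionaries

We consider dictionaries in which every atom is a combination of the others, with small coefficients:
$$A_0I\preceq DD^T\preceq AI,\qquad d_i=\sum_{j\ne i}h_{ij}d_j,\qquad \sum_{j}h_{ij}^2\le H,\qquad |h_{ij}|\le h.\tag{2}$$
Here $A_0>0$, and we put $h_{ii}=0$. There are two main examples.

**Tight frames.** Let the atoms have unit norm, with $DD^T=AI$ and $A=m/n>1$. Put $\Gamma=D^TD$ and $\mu=\max_{i\ne j}|\Gamma_{ij}|$. Since $\sum_j\Gamma_{ij}d_j=Ad_i$, condition (2) holds with
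$$A_0=A,\qquad h_{ij}=\frac{\Gamma_{ij}}{A-1},\qquad H=\frac1{A-1},\qquad h=\frac{\mu}{A-1}.$$
The union of the identity and a Hadamard basis has $A=2$ and $\mu=n^{-1/2}$.

**Gaussian dictionaries.** Let $D$ have independent $\mathcal N(0,1/n)$ entries, with $m/n>1$ fixed. The projector $\Omega=D^T(DD^T)^{-1}D$ satisfies $D\Omega=D$, so we may take $h_{ij}=\Omega_{ij}/(1-\Omega_{ii})$. Standard bounds on Gaussian singular values and random projectors give (2), with probability tending to one, for constants $A_0,A,H$ and $h=O(\sqrt{\log n/n})$.

Both of our arguments use the random vector
$$\eta_i=\sum_{j}h_{ij}\Big(\frac{s_j}P-1\Big)d_j=-d_i+\frac1P\sum_{j\in\mathcal S\setminus\{i\}}h_{ij}d_j.\tag{3}$$
The first form is a sum of small independent centered terms. The second involves only $d_i$ and active atoms. We always have $|\eta_i|^2\le AH/P^2$.

### 2.3. The Oracle and the MMSE Estimators

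Projecting $y$ onto the span of the active atoms shows that the oracle error is at most $Pm\sigma^2$.

For the MMSE we use a theorem of Leung and Barron [20]. Given finitely many orthogonal projectors $\Pi_k$ and a probability vector $(\pi_k)$, there is an estimator whose risk at every $w$ is at most
$$\min_k\big\{E|\Pi_ky-w|^2+4\sigma^2\log(1/\pi_k)\big\}.$$
Apply this to all supports with their prior probabilities, and average over $x$. For every dictionary and noise level we obtain
$$\mathrm{MMSE}\le\big(P+4\mathcal H(P)\big)m\sigma^2,\qquad \mathcal H(P)=-P\log P-(1-P)\log(1-P).\tag{4}$$
For fixed redundancy and small $P$, this is a small fraction of the error $n\sigma^2$ of returning $y$.

### 2.4. One-Step Shrinkage Estimators

Let $\mathcal F(N,b)$ be the class of estimators
$$f(y)=Ly+\sum_{l=1}^NF_l(W_ly).\tag{5}$$
The matrices $L\in\mathbb R^{n\times n}$ and $W_l\in\mathbb R^{b\times n}$ are arbitrary. The functions $F_l:\mathbb R^b\to\mathbb R^n$ are measurable, with $E|F_l(W_ly)|^2<\infty$. All of them may depend on $D$ and on the model parameters. Scalar shrinkage with $N$ filters has $b=1$, and larger values of $b$ give block shrinkage.

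Smooth compactly supported functions are dense in $L^2$ of the law of $W_ly$. At fixed $n$, the quantities in our theorems are continuous in $f$ under $\|\cdot\|$. We may therefore assume that $f$ is *smooth*, meaning that its derivatives of each positive order exist and are bounded. The sizes of these bounds are never used.

**Lemma 1.** *Let $f$ have the form (5) with smooth $F_l$, and let $r\ge2$. There is a space $U$ of symmetric tensors of order $r$, with $\dim U\le Nb^r$, such that $\nabla^rg(y)\in U$ for every $y$ and every linear combination $g$ of the components of $f$. If $\Pi$ is the orthogonal projector onto $U$, then for every tensor $T$,*
$$\langle\nabla^rg(y),T\rangle=\langle\nabla^rg(y),\Pi T\rangle.\tag{6}$$

*Proof.* By the chain rule, the $r$-th derivative of the $l$-th term is a symmetric tensor over the row space of $W_l$. These tensors form a space of dimension at most $b^r$. Let $U$ be the sum of these $N$ spaces. $\square$

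## 3. The Optimal Shrinkage for a Tight Frame

Throughout this section, $A>1$, $P$, $\sigma$ and $\sigma_x$ are fixed, and $D$ runs through unit-norm tight frames with $\mu\to0$. Constants $C$ may depend on the fixed parameters, but not on $n$ or on the estimator.

### 3.1. A Closed-Form Expression

Write $\beta_i=\langle d_i,y\rangle=x_i+z_i$. The disturbance $z_i$ contains the noise and the contributions of the other atoms. Its variance is
$$\tau^2=\sigma^2+(A-1)P\sigma_x^2.$$
Let $X$ have the law of $x_i$, let $Z\sim\mathcal N(0,\tau^2)$ be independent of it, and set $B=X+Z$. The MMSE curve of [1] at noise level $\tau$ is
$$\psi(\beta)=E[X\mid B=\beta]=\frac{q(\beta)}{1+q(\beta)}c_\tau^2\beta,$$
where
$$c_\tau^2=\frac{\sigma_x^2}{\sigma_x^2+\tau^2},\qquad q(\beta)=\frac{P\sqrt{1-c_\tau^2}}{1-P}\exp\Big(\frac{c_\tau^2\beta^2}{2\tau^2}\Big).$$
Its error is $\mathcal E=E(X-\psi(B))^2<\tau^2$. The curve is smooth, and $\psi'(\beta)=\mathrm{Var}(X\mid B=\beta)/\tau^2$. Hence $E\psi'(B)=\mathcal E/\tau^2$.

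Define a number $R$, a curve $\psi^\star$ and an estimator $f^\star$ by
$$\frac1R=\frac1{\sigma^2}+\frac1A\Big(\frac1{\mathcal E}-\frac1{\tau^2}\Big),\qquad \psi^\star(\beta)=R\Big[\frac{\psi(\beta)}{\mathcal E}+\Big(\frac1{\sigma^2}-\frac1{\tau^2}\Big)\beta\Big],\tag{7}$$
$$f^\star(y)=\frac1A\sum_{i=1}^m\psi^\star(\beta_i)\,d_i.$$
Setting $A=1$ gives $\tau=\sigma$, $R=\mathcal E$ and $\psi^\star=\psi$, which is the unitary MMSE estimator.

**Theorem 2.** *Under the assumptions of this section:*

1. *$\mathrm{MSE}(f^\star)=nR+o(n)$.*
2. *If $Nb^2=o(n/\mu^2)$, then, uniformly over $f\in\mathcal F(N,b)$,*
$$\mathrm{MSE}(f)=nR+(1+o(1))\|f-f^\star\|^2+o(n).$$
3. *There is $c>0$ such that, for large $n$, some $f\in\mathcal F(2m^2+m,1)$ has $\mathrm{MSE}(f)\le n(R-c)$. In particular, $\mathrm{MMSE}\le n(R-c)$.*

The second claim gives both optimality and asymptotic uniqueness of $f^\star$. To prove it, we show that $w-f^\star$ is nearly orthogonal to the whole class. The third claim is proved in Appendix A.

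### 3.2. The Contribution of a Single Atom

Fix $i$, and abbreviate $d=d_i$ and $z=z_i$. Put
$$y^\circ=y-x_id,\qquad \xi=\xi_i=\vartheta\eta_i,\qquad \vartheta=(A-1)P/\tau^2.$$
Given $\mathcal S\setminus\{i\}$, the vector $y^\circ$ is centered Gaussian, and $z=\langle d,y^\circ\rangle$. By (3), the conditional covariance of $y^\circ$ with $z$ is
$$\sigma^2d+\sum_{j\ne i}s_j\Gamma_{ij}d_j=\tau^2(d+\xi).$$
The conditional variance of $z$ is therefore
$$\tau_i^2=\tau^2(1+\langle d,\xi\rangle)\in[\sigma^2,\sigma^2+A-1],\qquad E\langle d,\xi\rangle^2\le C\mu^2.\tag{8}$$

For a scalar function $\chi$, write $(\mathcal A\chi)(z)=z\chi(z)/\tau^2-\chi'(z)$. Let $p$ be a smooth function of $y^\circ$, which may also depend on $\mathcal S\setminus\{i\}$. Gaussian integration by parts gives
$$E[(\mathcal A\chi)(z)\,p]=E[\chi(z)\,\partial_{d+\xi}p]+E[\langle d,\xi\rangle\chi'(z)\,p].\tag{9}$$

Let $u^\star(x,z)=(x-\psi(x+z))/\mathcal E$. Substituting (7) and using $DD^T=AI$, we find
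$$w-f^\star=\frac RA\sum_i\Big[u^\star(x_i,z_i)+\frac{z_i}{\tau^2}-\frac{\langle d_i,v\rangle}{\sigma^2}\Big]d_i.$$
Take the inner product with a smooth $f$, and put $g_i=\langle d_i,f\rangle$. We apply (9) with $\chi=1$ to the second term and Stein's identity to the third. The derivatives along $d_i$ cancel, leaving
$$E\langle f,w-f^\star\rangle=\frac RA\sum_i\Big(E[g_i(y)u^\star(x_i,z_i)]+E\,\partial_{\xi_i}g_i(y)\Big).\tag{10}$$

We have $E[u^\star(X,Z)\mid B]=0$ and $E[Zu^\star(X,Z)]=-1$. It is convenient to begin with simpler functions that share the first property. Call $u$ *elementary* if
$$u(x,z)=\alpha(x)\,\zeta(x+z)/\varphi_\tau(z),$$
where $\zeta$ is smooth and compactly supported, and $\alpha$ is bounded, measurable and compactly supported, with $E\alpha(X)=0$.

**Lemma 3.** *Let $g$ be a smooth scalar function whose Hessians lie in a space $U$ of symmetric matrices, with projector $\Pi$. Put*
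$$\varepsilon_i^2=E\big[\,|\Pi(d\otimes\xi)|^2+|\Pi(\xi\otimes\xi)|^2+\langle d,\xi\rangle^2\,\big].$$
*For every elementary $u$ there is a constant $C_u$, independent of $n$, $i$, $U$ and $g$, such that*
$$\big|E[g(y)u(x_i,z_i)]-E[Zu(X,Z)]\cdot E\,\partial_\xi g(y)\big|\le C_u\varepsilon_i\|g\|.$$

*Proof.* Unless its argument is shown, $g$ is evaluated at $td+y^\circ$, and so are its derivatives. Let $M(t)^2=Eg(td+y^\circ)^2$. Restricting to the event $s_i=1$ gives $P\int M^2\varphi\le\|g\|^2$, and hence
$$\int M(t)\varphi(t)\,dt\le C\|g\|.\tag{11}$$

Let $\chi$ be bounded, with two bounded derivatives. Let $T$ be $d\otimes\xi$ or $\xi\otimes\xi$, and put $T'=\Pi T$. We replace $T$ by $T'$ as in (6), and integrate by parts twice in $v$ with $x$ fixed:
$$E_v[\chi(z)\langle\nabla^2g,T\rangle]=E_v\Big[g\cdot\Big(\chi\,\frac{v^TT'v-\sigma^2\mathrm{tr}\,T'}{\sigma^4}-2\chi'\,\frac{d^TT'v}{\sigma^2}+\chi''\,d^TT'd\Big)\Big].$$
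The factor multiplying $g$ has second moment at most $C|T'|^2$. By Cauchy–Schwarz, the first two of the quantities
$$E[\chi\,\partial_d\partial_\xi g],\qquad E[\chi\,\partial_\xi^2g],\qquad E[\langle d,\xi\rangle\chi\,\partial_\xi g],\qquad E[\langle d,\xi\rangle\chi\,g]\tag{12}$$
are $O(\varepsilon_iM(t))$. The third obeys the same bound after one integration by parts in $v$, because $|\xi|\le C$. The fourth obeys it directly.

Define
$$\chi_t(z)=\frac{\zeta(t+z)}{\varphi_\tau(z)},\qquad \Phi(t)=E[\chi_t(z)g],\qquad \Psi(t)=E\,\partial_\xi g,\qquad \bar\zeta=\int\zeta=E\chi_t(Z).$$
Let $I$ be a bounded interval containing $0$ and the support of $\alpha$. Since $\partial_t\chi_t=-\mathcal A\chi_t$, equation (9) and the bounds on (12) give, for $t\in I$,
$$\Phi'(t)=E[\chi_t\partial_dg]-E[(\mathcal A\chi_t)g]=-E[\chi_t\partial_\xi g]+O(\varepsilon_iM(t)).$$
The equation $\mathcal A\tilde\chi_t=\chi_t-\bar\zeta$ has the standard solution
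$$\tilde\chi_t(z)=\tau^2\int_0^1E\chi_t'\big(sz+\sqrt{1-s^2}\,Z\big)\,ds.$$
This function and each of its derivatives are bounded uniformly in $t\in I$. Applying (9) to $\tilde\chi_t$ and $p=\partial_\xi g$ expresses $E[(\chi_t-\bar\zeta)\partial_\xi g]$ through terms of the form (12). Consequently,
$$\Phi'(t)=-\bar\zeta\,\Psi(t)+O(\varepsilon_iM(t))\quad(t\in I),\qquad \Psi'(t)=O(\varepsilon_iM(t))\quad(t\in\mathbb R).$$

Integrating and using (11), we obtain $\Phi(t)-\Phi(0)=-\bar\zeta\,t\,\Psi(0)+O(\varepsilon_i\|g\|)$ on $I$. As $E\alpha(X)=0$,
$$E[g(y)u(x_i,z_i)]=E[\alpha(X)\Phi(X)]=-\bar\zeta\,E[X\alpha(X)]\,\Psi(0)+O(\varepsilon_i\|g\|).$$
A direct integration gives $E[Zu(X,Z)]=-\bar\zeta\,E[X\alpha(X)]$. Finally, $\Pr(|X|>|t|)\le C\varphi(t)$, so (11) yields
$$E\,\partial_\xi g(y)=E\Psi(X)=\Psi(0)+O(\varepsilon_i\|g\|).$$
These three relations prove the lemma. $\square$

### 3.3. Summing over the Atoms

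**Lemma 4.** *Suppose that $\mu^2\dim U=o(n)$. Uniformly over smooth $f$ whose components have their Hessians in $U$,*
$$|E\langle f,w-f^\star\rangle|\le o(\sqrt n)\,\|f\|.$$

*Proof.* We first bound $\sum_i\varepsilon_i^2$. The tensors $d_k\otimes d_l$ form a tight frame with bound $A^2$, so
$$\sum_{k,l}|\Pi(d_k\otimes d_l)|^2=A^2\dim U.$$
The variables $s_k/P-1$ are independent and centered. Hence
$$\sum_iE|\Pi(d_i\otimes\xi_i)|^2\le C\sum_{i,k}h_{ik}^2|\Pi(d_i\otimes d_k)|^2\le C\mu^2\dim U.$$
Expand $\xi_i\otimes\xi_i$ as a double sum over $k,l$. The part with $k=l$ has squared norm at most $C\sum_kh_{ik}^4\le C\mu^2$. The other terms are uncorrelated for different unordered pairs. After projection and summation over $i$, they contribute at most
$$C\sum_{k,l}\Big(\sum_ih_{ik}^2h_{il}^2\Big)|\Pi(d_k\otimes d_l)|^2\le C\mu^2\dim U.$$
Together with (8), this gives
$$\sum_i\varepsilon_i^2\le C\mu^2(\dim U+m)=o(n).$$

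Next, $u^\star$ lies in the closed span of the elementary functions in $L^2$ of the law of $(X,Z)$. To see this, let $K(X,B)$ be orthogonal to all of them. For each $\zeta$, the integral $\int K(X,\beta)\zeta(\beta)\,d\beta$ is then almost surely constant. Using a countable dense family of functions $\zeta$, we conclude that $K$ is a function of $B$ alone. It is therefore orthogonal to $u^\star$.

Fix $\delta>0$, and choose a finite combination $u$ of elementary functions with $E(u-u^\star)^2\le\delta^2$. Then $|E[Zu]+1|\le\tau\delta$. The difference $u-u^\star$ is continuous in $z$ and grows at most linearly. By (8),
$$E(u-u^\star)^2(x_i,z_i)\le\delta^2+o(1),$$
uniformly in $i$. Integration by parts in $v$ also gives $|E\,\partial_{\xi_i}g_i|\le C\|g_i\|$.

By Lemma 3, the $i$-th term of (10) is thus at most $(C\delta+o(1)+C_u\varepsilon_i)\|g_i\|$ in absolute value. Since $\sum_i\|g_i\|^2=A\|f\|^2$, the total is at most $(C\delta+o(1))\sqrt n\,\|f\|$. As $\delta$ is arbitrary, the claim follows. $\square$

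*Proof of claims 1 and 2 of Theorem 2.* The Hessians of the components of $f^\star$ lie in the span of the $m$ matrices $d_i\otimes d_i$. Lemma 4 therefore applies to $y-f^\star$. Writing $w-f^\star=(y-f^\star)-v$ and using (1), we get
$$\mathrm{MSE}(f^\star)=E\langle f^\star,v\rangle+o(n)=\frac{\sigma^2}A\sum_iE(\psi^\star)'(\beta_i)+o(n).$$
By (8), the expectations converge uniformly to $E(\psi^\star)'(B)=R/\sigma^2$. This proves claim 1.

For claim 2, apply Lemma 4 to $f-f^\star$, with $\dim U\le Nb^2+m$. It gives
$$\mathrm{MSE}(f)=\mathrm{MSE}(f^\star)+\|f-f^\star\|^2+o(\sqrt n)\,\|f-f^\star\|.$$
The last term is $o(1)\cdot(n+\|f-f^\star\|^2)$, as required. $\square$

## 4. Performance Analysis

As $\sigma\to0$, the effective noise level $\tau$ stays positive, and (7) gives $R/\sigma^2\to1$. At high signal-to-noise ratio, the optimal short shrinkage thus removes almost none of the noise. We now show that this failure persists for far larger estimators. In this section $D$ is any dictionary satisfying (2), and all the parameters may depend on $n$.

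### 4.1. A Bound on the Mean Slope

A good denoiser treats an atom differently when its coefficient is zero and when it is merely small. Its residual $y-f(y)$ must have a substantial slope along $d_i$ at $x_i=0$, while remaining small for active values of $x_i$. The next lemma limits this behavior. For an integer $r\ge2$, denote
$$\kappa=1+\frac HP+\frac{5h^2}{P^2},\qquad J_r=\frac{7\big((r+2)\kappa\big)^{3/2}}P,\qquad \Theta_r=\frac{r\,h^2A^2H\gamma^2}{P^4}.$$

**Lemma 5.** *Let $g$ be a smooth scalar function whose derivatives of order $r$ lie in a space $U$, with $\Theta_r^{\,r}\dim U\le1$. Then, for every $i$,*
$$\big(E\,\partial_{d_i}g(y)\big)^2\le J_r\|g\|^2/\sigma_x^2.$$

*Proof.* Write $\eta=\eta_i$ and $\mathcal T=\mathcal S\setminus\{i\}$, and let $\Pi$ be the projector onto $U$.

*Step 1: the space $U$ nearly misses $\eta^{\otimes r}$.* Define
$$\Delta=\sigma^{-2r}|\Pi\eta^{\otimes r}|^2,$$
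which is a function of $\mathcal T$. Let $\eta'$ be an independent copy of $\eta$. The second-moment matrix of $\eta^{\otimes r}$ has squared Frobenius norm $E\langle\eta,\eta'\rangle^{2r}$. Pairing this matrix with $\Pi$, Cauchy–Schwarz gives
$$E|\Pi\eta^{\otimes r}|^2\le\big(\dim U\cdot E\langle\eta,\eta'\rangle^{2r}\big)^{1/2}.$$
Given $\eta'$, we have $\langle\eta,\eta'\rangle=\sum_jc_j(s_j-P)$, where $c_j=h_{ij}\langle d_j,\eta'\rangle/P$ and
$$\sum_jc_j^2\le h^2A|\eta'|^2/P^2\le h^2A^2H/P^4.$$
By symmetrization and Khintchine's inequality, the $2r$-th moment of this sum is at most $(2r-1)!!\,(\sum_jc_j^2)^r$. Since $(2r-1)!!\le r^r$ and $\gamma=\sigma^{-2}$,
$$E\Delta\le(\Theta_r^{\,r}\dim U)^{1/2}\le1.\tag{13}$$

*Step 2: $g$ has low degree along $\eta$.* Fix $\mathcal T$. On the coordinates $x=(x_i,x_{\mathcal T})$, equipped with the standard Gaussian measure, define
$$p(x)=E_v\,g\Big(x_id_i+\sum_{j\in\mathcal T}x_jd_j+v\Big),\qquad a=\big(-1,(h_{ij}/P)_{j\in\mathcal T}\big).$$
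Let $M^2=E[g(y)^2\mid\mathcal S=\mathcal T\cup\{i\}]$. By (3), a step $a$ in $x$ moves the signal by $\eta$. Therefore
$$\partial_a^rp=\langle E_v\nabla^rg,\ \Pi\eta^{\otimes r}\rangle.$$
Bessel's inequality for the Hermite expansion in $v$ gives $|E_v\nabla^rg|^2\le r!\,\sigma^{-2r}E_vg^2$. It follows that
$$Ep^2\le M^2,\qquad E(\partial_a^rp)^2\le r!\,\Delta M^2.$$

Expand $p$ in Hermite polynomials of the variable $\langle a,x\rangle/|a|$, with coefficients that depend on the orthogonal variables. Let $e_t$ be the squared norm of the component of degree $t$. As $|a|\ge1$, the last two inequalities imply
$$\sum_te_t\le M^2,\qquad \sum_t\binom tr e_t\le\Delta M^2.$$
For $t\ge r\ge2$ we have $(t+2)^2\le(r+2)^2\binom tr$. Indeed, equality holds at $t=r$, and increasing $t$ by one multiplies the right side by at least $\frac{t+1}{t-1}\ge\big(\frac{t+3}{t+2}\big)^2$. Hence
$$\sum_t(t+2)^2e_t\le(r+2)^2(1+\Delta)M^2.\tag{14}$$

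Let $Q=p\sqrt{\varphi}$, where $\varphi$ is the density of $x$. Denote the Lebesgue $L^2$ norm by $\|\cdot\|_2$. The normalized Hermite functions satisfy $\phi_t'=\frac12(\sqrt t\,\phi_{t-1}-\sqrt{t+1}\,\phi_{t+1})$. The second derivative is thus a signed average of four weighted shifts, each with weights at most $t+2$. Set
$$\lambda^2=|a|^2(r+2)\sqrt{1+\Delta}.$$
By (14) and the inequality $\|\partial_aQ\|_2^2\le\|Q\|_2\|\partial_a^2Q\|_2$,
$$\|Q\|_2\le M,\qquad\|\partial_aQ\|_2\le\lambda M,\qquad\|\partial_a^2Q\|_2\le\lambda^2M.\tag{15}$$

*Step 3: restriction to $x_i=0$.* Every $k\in H^1(\mathbb R)$ satisfies $k(0)^2\le\|k\|_2\|k'\|_2$. Apply this to $Q$ and $\partial_aQ$ on the lines $t\mapsto(0,x_{\mathcal T})+ta$, which parametrize the space with unit Jacobian. Integrating over $x_{\mathcal T}$ and using (15), we obtain
$$\int Q(0,x_{\mathcal T})^2\,dx_{\mathcal T}\le\lambda M^2,\qquad\int(\partial_aQ)(0,x_{\mathcal T})^2\,dx_{\mathcal T}\le\lambda^3M^2.\tag{16}$$

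The mean slope when atom $i$ is inactive is
$$I_0=E[\partial_{d_i}g\mid\mathcal S=\mathcal T]=E\,\partial_{x_i}p(0,x_{\mathcal T}).$$
Write $\partial_{x_i}=-\partial_a+\sum_{j\in\mathcal T}a_j\partial_{x_j}$, and integrate the sum by parts. With $\varphi_{\mathcal T}$ the density of $x_{\mathcal T}$, and all functions evaluated at $x_i=0$,
$$I_0=\int\big(-\partial_ap+\langle a,x\rangle p\big)\varphi_{\mathcal T}=(2\pi)^{1/4}\int\Big(-\partial_aQ+\tfrac12\langle a,x\rangle Q\Big)\sqrt{\varphi_{\mathcal T}}.$$
Since $|a|\le\lambda/2$, Cauchy–Schwarz and (16) give
$$|I_0|\le(2\pi)^{1/4}\cdot\tfrac54\lambda^{3/2}M\le2\lambda^{3/2}M.$$
When atom $i$ is active, the mean slope is $E[x_ip]$. Its absolute value is at most $M$, so it satisfies the same bound.

*Step 4: averaging over $\mathcal T$.* We have $EM^2=E[g^2\mid s_i=1]\le\|g\|^2/P$. Therefore
$$(E\,\partial_{d_i}g)^2\le4\,E\lambda^3\cdot\|g\|^2/P.$$
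Write $|a|^2=1+Y/P^2$, with $Y=\sum_jh_{ij}^2s_j$. In the expansion of $EY^6$, each successive index is either new or repeats one of at most five earlier indices. Thus $EY^6\le(PH+5h^2)^6$, and $E|a|^{12}\le\kappa^6$. By Hölder's inequality and (13),
$$E\lambda^3\le(r+2)^{3/2}(E|a|^{12})^{1/4}(1+E\Delta)^{3/4}\le2^{3/4}\big((r+2)\kappa\big)^{3/2}.$$
The lemma follows, because $4\cdot2^{3/4}<7$. $\square$

### 4.2. Shrinkage Performance Bound

**Theorem 6.** *Let $D$ satisfy (2), and let $r\ge2$ be an integer with $N(b\,\Theta_r)^r\le1$. Then every $f\in\mathcal F(N,b)$ satisfies*
$$\mathrm{MSE}(f)\ge n\sigma^2\Big(1-\frac m{nA_0}\cdot\frac{J_r}\gamma\Big).$$
*For a unit-norm tight frame, $m/(nA_0)=1$.*

*Proof.* The residual $\rho(y)=y-f(y)$ belongs to $\mathcal F(N,b)$. Put $g_i=\langle(DD^T)^{-1}d_i,\rho\rangle$. Then
$$\mathrm{div}\,\rho=\sum_i\partial_{d_i}g_i,\qquad\sum_ig_i^2\le|\rho|^2/A_0.$$
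Lemmas 1 and 5 give $|E\,\mathrm{div}\,\rho|\le\sqrt{mJ_r/A_0}\,\|\rho\|$. By (1),
$$\mathrm{MSE}(f)=E|v-\rho|^2=n\sigma^2-2\sigma^2E\,\mathrm{div}\,\rho+\|\rho\|^2\ge n\sigma^2-\frac{\sigma^4mJ_r}{A_0},$$
where the last step minimizes over the value of $\|\rho\|$. $\square$

**Corollary 7.** *Consider a sequence of dictionaries satisfying (2) with fixed $A_0,A,H$, with $m=O(n)$, and with $h\le n^{-1/2+o(1)}$. Fix $P,\delta\in(0,1)$ and $\epsilon\in(0,1]$. There are $c,\gamma_0>0$ such that the following holds for large $n$. If*
$$\gamma_0\le\gamma\le n^{\epsilon/6},\qquad b\le n^{1-\epsilon},$$
*then every $f\in\mathcal F(N,b)$ with $\mathrm{MSE}(f)\le(1-\delta)n\sigma^2$ has*
$$N\ge n^{c\gamma^{2/3}}.$$

*Proof.* The quantity $\kappa$ is bounded. Take $r=\lfloor c_1\gamma^{2/3}\rfloor$. We choose $c_1$ small and then $\gamma_0$ large, so that $r\ge2$ and $mJ_r/(nA_0\gamma)<\delta$. The conclusion of Theorem 6 then fails for $f$, so $N>(b\Theta_r)^{-r}$. For large $n$,
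$$b\,\Theta_r\le n^{-\epsilon+o(1)}\gamma^{8/3}\le n^{-5\epsilon/9+o(1)}\le n^{-\epsilon/2}.$$
Hence $N>n^{\epsilon r/2}$. $\square$

In particular, scalar shrinkage at $\gamma=n^{1/6}$ needs $\exp(c\,n^{1/9}\log n)$ filters to remove one percent of the noise.

### 4.3. Oracle, MMSE and Shrinkage – A Summary

Consider the union of the identity and a Hadamard basis, with $P=0.01$. At every noise level the oracle error is at most $0.02\,n\sigma^2$. By (4), the MMSE is at most $0.47\,n\sigma^2$.

For shrinkage, the scalar oracle gives $\mathcal E\ge Pc_\tau^2\tau^2$. Substituting this in (7), with $A=2$ and $\tau^2\ge P\sigma_x^2$, yields
$$R\ge\frac{\sigma^2}{1+1/(2P^2\gamma)}.$$
At $\gamma=10^5$ and for large $n$, every shrinkage with $o(n^2)$ filters therefore has error above $0.95\,n\sigma^2$. By Corollary 7, the same holds for $n^k$ filters, for any fixed $k$, once $\gamma$ is a sufficiently large constant. If either basis alone is the dictionary, $n$ filters give the exact MMSE.

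## 5. Summary and Conclusions

For redundant unit-norm tight frames with vanishing coherence and fixed parameters, we found the best one-step shrinkage with $o(n/\mu^2)$ filters and showed that it does not attain the MMSE. For highly incoherent frames and Gaussian dictionaries, we showed that a fixed denoising gain costs $n^{c\gamma^{2/3}}$ filters, for $\gamma$ between a large constant and $n^{1/6}$. Neither result restricts the weights or the shapes of the curves, so training cannot avoid these limits.

No comparable statement can hold for two steps with unrestricted measurable curves. A first step can interleave the digits of the coordinates of $y$ into one real number, and a second can apply the MMSE estimator to the decoded vector.

Several questions remain open. We have no matching upper bound for the exponent $2/3$, and Theorem 6 gives no information once $\gamma$ is so large that $b\Theta_r>1$. We have not determined the exact error attainable with $n^2$ or more filters. Finally, the results do not cover coherent dictionaries with local linear dependencies, such as undecimated wavelets.

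## Appendix A – Improvement with Quadratically Many Filters

We prove claim 3 of Theorem 2, in the notation of Section 3.

The function $V(\beta)=\mathrm{Var}(X\mid B=\beta)=\tau^2\psi'(\beta)$ is even, bounded and nonconstant. By uniqueness of the Fourier transform, there is a frequency $\omega$ for which $\theta(\beta)=\cos\omega\beta$ satisfies $\mathrm{Cov}(\theta(B),V(B))\ne0$. With $G=\Gamma-I$, define
$$t_j(y)=\sum_kG_{jk}\sin\beta_k,\qquad f_0(y)=\sum_j\theta(\beta_j)\,t_j(y)\,d_j.$$
We have $|f_0|^2\le Cn$. The product-to-sum formula expresses $f_0$ through the $2m^2$ filters $d_k\pm\omega d_j$.

It suffices to show that $E\langle f_0,w-f^\star\rangle/n$ has a nonzero limit. Adding a suitable small constant multiple of $f_0$ to $f^\star$ then lowers the error by an amount proportional to $n$. We evaluate this inner product using (10).

**Separating one atom.** Fix $i$, and let $g=\langle d_i,f_0\rangle$. Put
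$$X=x_i,\qquad Z=\frac\tau{\tau_i}z_i,\qquad B=X+Z,\qquad y^\perp=y^\circ-\frac{\tau^2}{\tau_i^2}z_i(d+\xi).$$
By Gaussian regression, $(X,Z)$ has the law specified in Section 3.1 and is independent of $(y^\perp,\xi)$. Also $\langle d,y^\perp\rangle=0$.

Let $\delta_k=\langle d_k,\xi\rangle$ and $\nu=\mu+\max_k|\delta_k|$. The variable $\nu$ is bounded. It tends to zero in probability, uniformly in $i$, because
$$\sum_kE\delta_k^4\le C\sum_k\Big(\sum_l\Gamma_{kl}^2h_{il}^2\Big)^2\le C\mu^2.$$
By (8),
$$y=y^\perp+Bd+Z\xi+O(\nu|Z|).\tag{A-1}$$

Set $K=1+\big(\sum_j\Gamma_{ij}^2\,t_j(y^\perp)^2\big)^{1/2}$. Each $t_j$ is odd and $C$-Lipschitz. Conditionally on the support, $y^\perp$ is centered Gaussian with bounded covariance. Gaussian concentration therefore shows that every moment of $K$ is bounded.

**The derivative along $\xi$.** Differentiating $g$, we find
$$\partial_\xi g=\sum_j\Gamma_{ij}\theta'(\beta_j)\,\delta_j\,t_j+\sum_j\Gamma_{ij}\theta(\beta_j)\,c_j,\qquad c_j=\sum_kG_{jk}\delta_k\cos\beta_k.$$
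Move the argument from $y^\perp$ to $y^\perp+e$, for an arbitrary vector $e$. By Cauchy–Schwarz:

- The first sum changes by $O(\nu K|e|)$.
- The vector $(c_j)$ has bounded norm and changes by $O(\nu|e|)$.
- With $(c_j)$ held fixed, the terms $j\ne i$ of the second sum change by $O(\mu|e|)$ in total.

Thus
$$\partial_\xi g(y^\perp+e)=\alpha_0+\alpha_1\theta(\langle d,e\rangle)+O(\nu K|e|),\tag{A-2}$$
where $\alpha_0$ and $\alpha_1=c_i(y^\perp)$ depend only on $(y^\perp,\xi)$. The same formula, with an arbitrary direction in place of $\xi$, gives $|\nabla g(y^\perp+e)|\le C(K+|e|)$.

Integrate (A-2) along the segment from $Bd$ to $Bd+Z\xi$, and use (A-1). This gives
$$g(y)=g(y^\perp+Bd)+Z\big(\alpha_0+\alpha_1\theta(B)\big)+o(1),\qquad\partial_\xi g(y)=\alpha_0+\alpha_1\theta(B)+o(1).$$
Both errors are at most $C\nu K(1+|B|+|Z|)^2$, so they tend to zero in $L^2$, uniformly in $i$.

The function $u^\star$ is Lipschitz and $\sum_i\|g_i\|^2\le Cn$. Replacing $u^\star(x_i,z_i)$ by $u^\star(X,Z)$ therefore changes (10) by $o(n)$. We have $E[u^\star\mid B]=0$ and $E[Zu^\star\mid B]=-V(B)/\mathcal E$. The terms containing $\alpha_0$ cancel, and the $i$-th summand of (10) becomes
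$$-\frac{E\alpha_1}{\mathcal E}\,\mathrm{Cov}\big(\theta(B),V(B)\big)+o(1).\tag{A-3}$$

**The mean of $\alpha_1$.** Since $|c_i(y)-c_i(y^\perp)|\le C\nu|y-y^\perp|$,
$$E\alpha_1=\vartheta\sum_{k,l}G_{ik}\Gamma_{kl}h_{il}\,E\Big[\Big(\frac{s_l}P-1\Big)\cos\beta_k\Big]+o(1).$$
Given the support, $\beta_k$ is Gaussian. The expectation on the right therefore equals
$$(1-P)\big(e^{-\Gamma_{kl}^2/2}-1\big)\,E[\cos\beta_k\mid s_l=0].$$
The terms with $l\ne k$ contribute at most $C\sum_{k,l}|G_{ik}||G_{kl}|^3|h_{il}|$. This is $O(\mu)$, because the symmetric matrix $(|G_{kl}|^3)$ has row sums at most $(A-1)\mu$.

For $l=k$, equation (8) shows that the last expectation tends uniformly to $e^{-\tau^2/2}$. As $\sum_kG_{ik}h_{ik}=1$,
$$E\alpha_1\to\vartheta(1-P)(e^{-1/2}-1)e^{-\tau^2/2}\ne0,$$
uniformly in $i$. Summing (A-3) over the atoms completes the proof. $\square$
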